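# The Sample Complexity of Stochastic Nonconvex Optimization with $k$ Hessian Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid optimizers such as FOSI treat a few directions of high curvature separately, but FOSI's stochastic convergence guarantee shows no benefit from doing so. We determine, up to logarithmic factors, how large the benefit can be. Suppose that every Hessian of $f$ has its eigenvalues in $[-\mu,L]$, at most $k$ of them above $\lambda$. Suppose also that the gradient noise has variance $\sigma^2$ and mean-square Lipschitz constant $\delta$, with $\mu,\delta\le\lambda$. From an initial gap $\Delta$, the minimax number of samples needed to reach $\mathbb E\|\nabla f\|^2\le\epsilon$ is

$$\tilde\Theta\left(\frac{\sqrt{\mu\min\{(k+1)^2\lambda,\,L\}}\;\Delta}{\epsilon}+\min\left\{\frac{\delta\sigma\Delta}{\epsilon^{3/2}},\frac{\mu\sigma^2\Delta}{\epsilon^2}\right\}+\frac{\sigma^2}{\epsilon}\right).$$

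The method uses only stochastic gradients and needs no continuity of the Hessian or its eigenvectors.

## 1 Introduction

We study the minimization of a twice differentiable, possibly nonconvex function $f(\theta)=\mathbb E_x[F(\theta,x)]$ on $\mathbb R^n$. The goal is a point $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon$. The usual guarantees for this task grow polynomially with the largest Hessian eigenvalue, even when only a handful of eigenvalues are large.

FOSI (Sivan, Gabel and Schuster, 2024) is designed for this situation. It takes a Newton step on a few extreme eigenvectors and a first-order step on their complement. Its stochastic convergence theorem (Lemma 2 of that paper) assumes bounded gradient variance and $\|\nabla^2F\|\le z$, and gives $O(\epsilon^{-1/(1-\beta)})$ iterations for $\beta\in(1/2,1)$.

Other work improves on this in two separate ways. Variance reduction lowers the exponent to $3/2$, but remains polynomial in the largest eigenvalue. Spectral preconditioning removes the largest eigenvalues, but its nonconvex guarantees need exact gradients and are polynomial in a Lipschitz constant $L_2$ of the Hessian.

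**Our Contributions.** We obtain both improvements with one method, without a Lipschitz Hessian, and prove that the result is optimal. Put $L_k=\min\{(k+1)^2\lambda,L\}$ and

$$N^*=\frac{\sqrt{\mu L_k}\,\Delta}{\epsilon}+\min\left\{\frac{\delta\sigma\Delta}{\epsilon^{3/2}},\frac{\mu\sigma^2\Delta}{\epsilon^2}\right\}+\frac{\sigma^2}{\epsilon}.\tag{1}$$

- We give a method that uses $\tilde O(N^*)$ samples (Theorem 4). It covers every problem covered by FOSI's theorem. The size of the outliers costs only logarithmic factors, and their number multiplies neither noise term.
- We prove a matching lower bound for randomized algorithms (Theorem 5). The first term of (1) is necessary even with exact values, gradients and Hessians.
- We show that a pointwise eigenvalue bound confines all approximate subgradients at a point to the neighborhood of one subspace of dimension $O(k+1)$, however the eigenvectors rotate (Lemma 1).

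| Method | Cost, up to logarithms |
|---|---|
| FOSI | $\epsilon^{-1/(1-\beta)}$, an exponent above 2 |
| SGD (Ghadimi and Lan, 2013) | $L\Delta/\epsilon+L\sigma^2\Delta/\epsilon^2$ |
| SPIDER, PAGE (Fang et al., 2018; Li et al., 2021) | $z\Delta/\epsilon+z\sigma\Delta/\epsilon^{3/2}+\sigma^2/\epsilon$ |
| Acceleration, exact gradients (Carmon et al., 2018) | $\sqrt{\mu L}\,\Delta/\epsilon$ |
| Spectral preconditioning, exact gradients and top eigenpairs (Doikov et al., 2024) | $\lambda\Delta/\epsilon+\sqrt{L_2}\,\Delta/\epsilon^{3/4}$ |
| This paper, upper and lower bound | $N^*$ |

## 2 Background and Notation

A method sees $f$ through an estimator $G(\theta,x)$, for example $\nabla_\theta F(\theta,x)$. Using one *sample* means choosing two points and then receiving $G$ at both, for one fresh independent $x$.

**Assumptions.** The method knows an integer $k\ge0$ and numbers $\Delta$, $\sigma$, $0<\mu\le\lambda\le L$ and $0\le\delta\le\lambda$ such that, for all $\theta,\theta'$:

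1. $f$ is twice differentiable, $f(\theta_0)-\inf f\le\Delta$, and $-\mu I\preceq\nabla^2f(\theta)\preceq LI$.
2. The noise $\xi(\theta,x)=G(\theta,x)-\nabla f(\theta)$ has mean zero, and $\mathbb E\|\xi(\theta,x)\|^2\le\sigma^2$.
3. $\mathbb E\|\xi(\theta,x)-\xi(\theta',x)\|^2\le\delta^2\|\theta-\theta'\|^2$.
4. At most $k$ eigenvalues of $\nabla^2f(\theta)$ exceed $\lambda$.

The hypotheses of FOSI's theorem imply these with $k=0$ and $\mu=\lambda=\delta=L=z$. Smaller parameters are often available. For instance, add to a smooth loss a penalty $\phi(c(\theta))$, where $c:\mathbb R^n\to\mathbb R^k$ has bounded first and second derivatives and $\phi$ is convex, Lipschitz and sharply curved. The curvature of $\phi$ then affects only $L$.

**Standard tools.** We use three known facts.

*(F1) Moreau envelopes* (see Davis and Drusvyatskiy, 2019). For $\eta\ge2\mu$, let $f_\eta(\theta)=\min_y\{f(y)+\frac\eta2\|y-\theta\|^2\}$, attained at $y_\eta(\theta)$. Then $\inf f\le f_\eta\le f$, the gradient $\nabla f_\eta$ is $\eta$-Lipschitz, and

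$$\nabla f_\eta(\theta)=\eta(\theta-y_\eta(\theta))=\nabla f(y_\eta(\theta)),\qquad\|\nabla f_\eta(\theta)\|\le\frac{\|\nabla f(\theta)\|}{1-\mu/\eta}.$$

For a convex function this holds for every $\eta>0$ with $\mu=0$, and the envelope is convex.

*(F2) Majority selection* (Nemirovski and Yudin, 1983). Take $O(\ln(1/p))$ independent points, each within $d$ of an unknown $u$ with probability at least $3/4$. Select one that is within $2d$ of more than half of them, or any one if there is none. It is within $3d$ of $u$ with probability at least $1-p$. In particular, $O((1+s^2/d^2)\ln(1/p))$ samples of a vector of variance $s^2$ estimate its mean within $d$.

*(F3) Log-concave laws* (Lovász and Vempala, 2007, Section 5). Linear images of log-concave laws are log-concave. A real log-concave $Y$ with mean zero and standard deviation $w>0$ has $\Pr(Y\le0)\ge1/e$ and density at most $1/w$.

**Notation.** Set $m=4(k+1)$. The letter $C$ denotes absolute constants, and $a$ is a sufficiently small absolute constant. The symbols $\tilde O,\tilde\Theta$ hide powers of $\ln(2+L\Delta/\epsilon)$. For convex $h$ and $c>0$, let

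$$\partial_ch(u)=\{v:\ h(y)\ge h(u)+\langle v,y-u\rangle-c\ \text{ for all }y\}.$$

## 3 Optimization Without Eigenvectors

We first show that a fixed subspace captures the sharp part of a convex subproblem (§3.1). We then solve such subproblems without computing the subspace (§3.2), add momentum (§3.3), and treat nonconvex $f$ (§3.4). Other costs are discussed in §3.5.

### 3.1 Splitting into Two Subspaces

**Lemma 1.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and twice differentiable, with at most $k$ Hessian eigenvalues above $\Lambda>0$ at every point. For every $u$ and $c>0$ there is a subspace $V$ with $\dim V<m$ such that*

$$\operatorname{dist}(v,V)^2\le24m\Lambda c\qquad\text{for all }v\in\partial_ch(u).$$

The proof is in Appendix A.1. It touches $h$ from below by a soft maximum of $m$ affine minorants. At the contact point, a single Hessian controls at least half of their slopes.

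### 3.2 The Soft-Cut Optimizer

A *subproblem* consists of the following data.

- A twice differentiable $h$ with $\nu I\preceq\nabla^2h\preceq\kappa\nu I$ and at most $k$ Hessian eigenvalues above $\Lambda$, where $\max\{\nu,\delta\}\le\Lambda\le\kappa\nu$.
- A center $y_0$ and a radius $r$ such that the minimizer $u$ satisfies $\|y_0-u\|\le r$.
- *Difference queries*: unbiased estimates of $\nabla h(y)-\nabla h(y')$, with variance at most $\delta^2\|y-y'\|^2$.
- *Point queries*: unbiased estimates of $\nabla h(y)$, with variance at most $s^2$ when $\|y-y_0\|\le5r$.

Each query costs one sample. We will always have $\kappa=O(L/\mu)$.

First suppose $\Lambda\le2\nu$. Replacing $h$ by $h(y_0+r\,\cdot)/(\nu r^2)$ gives $y_0=0$ and $r=\nu=1$, and turns $s$ into $s/(\nu r)$. Set

$$\beta=\frac a{\sqrt{\ln3\kappa}},\qquad\rho=\frac\beta{8\sqrt m},\qquad T=\left\lceil\frac{m\ln3\kappa}{a^4}\right\rceil,\qquad\pi_1=\mathcal N(0,\rho^2I).$$

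Average $1+\lceil s^2/a^2\rceil$ point queries at $0$ to obtain an anchor $\bar g$. For $t=1,\dots,T$:

1. Let $y_t$ be the mean of $\pi_t$.
2. If $\|y_t\|\le2$, let $\hat g_t$ be $\bar g$ plus the average of $\lceil16/a^2\rceil$ difference queries for $\nabla h(y_t)-\nabla h(0)$. Otherwise let $\hat g_t=y_t/\|y_t\|$.
3. Set $\pi_{t+1}(dy)\propto\exp\big(a\min\{\langle\hat g_t,y_t-y\rangle,1\}\big)\,\pi_t(dy)$.

Return a uniformly random one of $y_1,\dots,y_T$.

**Lemma 2.** *If $\Lambda\le2\nu$, the output is within $r/6$ of $u$ with probability at least $3/4$. The procedure makes point queries only at $y_0$ and uses $O(m\ln3\kappa+s^2/(\nu r)^2)$ samples.*

The proof is in Appendix A.2. It compares $\pi_t$ with a Gaussian at $u$ that is narrow only along the subspace of Lemma 1. All cuts share one large batch, so the two costs add.

### 3.3 Momentum

For general $\Lambda$, we run accelerated gradient descent on the envelope $h_\Lambda$. A gradient of this envelope requires the solution of a subproblem to which Lemma 2 applies.

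**Lemma 3.** *For any subproblem, a point within $r/6$ of $u$ can be found with probability at least $3/4$ using $\tilde O\big(m\sqrt{\Lambda/\nu}+s^2/(\nu r)^2\big)$ samples.*

The proof is in Appendix A.3. A multilevel estimator reduces the bias of the inner solutions, so that the noise cost is paid once rather than at every step.

**Halving.** Apply (F2) to repeated runs of either lemma, and project the result onto the ball of radius $r$ about $y_0$. With probability $1-p$, this gives a valid center for the radius $r/2$, at $O(\ln(1/p))$ times the cost. We call this operation a *halving*.

### 3.4 Convergence in the Stochastic Setting

**Theorem 4.** *Under Assumptions 1–4, for every $0<\epsilon\le\mu\Delta$, there is a method that uses $\tilde O(N^*)$ samples and returns $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon$.*

The method and proof are in Appendix A.4. It runs normalized gradient descent on $f_{2\mu}$, computes each direction by halvings, and tracks $\nabla f$ along the path with a binary tree of gradient differences. A short second stage turns a small gradient of $f_{2\mu}$ into a small gradient of $f$.

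### 3.5 Overhead

Theorem 4 counts samples. The method also computes means of explicit log-concave laws. Each is an integral over the span of at most $T=\tilde O(k+1)$ stored vectors, and needs no access to $f$. We do not analyze this arithmetic cost, and we have not optimized the constants, which are large.

## 4 Optimality

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Fix parameters as in §2 with $\mu\Delta/\epsilon\ge C_0\ln(2+L\Delta/\epsilon)$. Any randomized method that guarantees $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon$ under Assumptions 1–4, in every dimension, needs*

$$\Omega\big(N^*/\ln(2+L\Delta/\epsilon)\big)$$

*samples in the worst case. The bound given by the first term of (1) holds even if queries return $f$, $\nabla f$ and $\nabla^2f$ exactly.*

The proof is in Appendix B. The two noise terms follow from known constructions. For the first term, we build a nonconvex chain whose sharp pieces reveal one coordinate per query. Each sharp piece is flanked by two blunt pieces, which prevent many sharp pieces from being active together.

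Thus exact eigenvectors do not allow $L$ to be replaced by $\lambda$ outright. The effective smoothness is $\min\{(k+1)^2\lambda,L\}$.

## 5 Related Work

Doikov et al. (2024) prove nonconvex rates in terms of the $(k+1)$-st eigenvalue, and theirs is the closest earlier use of Assumption 4. Liu et al. (2023) exploit spectral decay for quadratics and for functions with Lipschitz Hessian. Adil et al. (2025) accelerate with approximate Hessians. For general nonconvex functions, all three assume exact gradients and a Lipschitz Hessian. When $L_2$ is small their bounds can be lower than ours, and Doikov et al. can also remove the dependence on negative curvature. Lin and Zhang (2026) obtain a factor $k\sqrt{L/\mu}$ for convex functions with $k$ smooth pieces and quadratic growth $\mu$. This resembles our first term, for a different class.

Our anchor is the control variate of Johnson and Zhang (2013), and our tree is a form of nested variance reduction (Zhou et al., 2018). Separating the fluctuation $\delta$ from the smoothness $L$ is also known (Arjevani et al., 2020; Tyurin et al., 2023). It gives noise terms proportional to $\delta$, while the deterministic term remains polynomial in $L$. Allen-Zhu (2018) obtains the term $\mu\sigma^2\Delta/\epsilon^2$, and our second stage uses his recursive regularization.

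Soft cuts are an exponential-weights version of the center-of-gravity method of Levin and Newman. In the bound of Marsden et al. (2025) for cutting planes with bounded variance, the dimension multiplies the noise cost. We avoid the analogous product through Assumption 3 and two-point queries, so we do not address their question about single-point oracles.

Lemma 3 combines stochastic acceleration (Lan, 2012) with the multilevel envelope estimator of Asi et al. (2021). The contact argument in Lemma 1 is modeled on the comparison principle for elliptic equations. The lower bound uses the staircase idea of Nemirovski and Yudin (1983) and the random rotation argument of Carmon et al. (2020).

## 6 Discussion and Future Work

Theorems 4 and 5 determine the sample complexity in all the parameters of §2, up to logarithms. The upper bound is achieved by a new method, and we make no stronger claim for FOSI's own update rule.

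The characterization requires $\delta,\mu\le\lambda$. If the outliers fluctuate strongly between samples, or if negative curvature is large, Theorem 4 applies after increasing $\lambda$, but we have not shown that the result is optimal for the smaller class. That case remains open here, as do adaptation to unknown parameters and a practical implementation.

## References

- D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
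- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
- N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
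- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
- Z. Lin, Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I. arXiv:2601.14680, 2026.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- H. Sivan, M. Gabel, A. Schuster. FOSI: hybrid first and second order optimization. ICLR, 2024. arXiv:2302.08484.
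- A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. TMLR, 2023.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

# Appendix

## A Optimization Without Eigenvectors

### A.1 Proof of Lemma 1

The set $K=\partial_ch(u)$ is compact. If its span has dimension less than $m$, take that span as $V$. Otherwise choose $v_1,\dots,v_m\in K$ with the largest Gram determinant, which is positive. Define

$$\ell_i(y)=h(u)+\langle v_i,y-u\rangle-c,\qquad\Phi(y)=3c\ln\Big(\frac1m\sum_ie^{\ell_i(y)/(3c)}\Big).$$

Then $\Phi\le\max_i\ell_i\le h$ and $(h-\Phi)(u)=c$. The coercive function $h-\Phi+\frac\Lambda2\|\cdot-u\|^2$ has a minimizer $y$, at which

$$(h-\Phi)(y)\le c,\qquad\nabla^2\Phi(y)\preceq\nabla^2h(y)+\Lambda I.$$

The weights $p_i=\frac1me^{(\ell_i(y)-\Phi(y))/(3c)}$ sum to one, and $p_i\le e^{1/3}/m<3/(2m)$. Hence the set $S=\{i:p_i\ge1/(2m)\}$ has at least $m/2=2(k+1)$ elements. With $\bar v=\sum_ip_iv_i$, differentiation gives $3c\nabla^2\Phi(y)=\sum_ip_iv_iv_i^T-\bar v\bar v^T$. Therefore

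$$\sum_{i\in S}v_iv_i^T\preceq6mc\,(\nabla^2h(y)+\Lambda I)+2m\,\bar v\bar v^T.$$

The right side has at most $k+1$ eigenvalues above $12m\Lambda c$. So at least half the eigenvalues of the Gram matrix $\Gamma$ of $(v_i)_{i\in S}$ are at most $12m\Lambda c$. Thus $\operatorname{tr}\Gamma^{-1}\ge|S|/(24m\Lambda c)$, and for some $i\in S$,

$$\operatorname{dist}\big(v_i,\operatorname{span}\{v_j:j\in S\setminus\{i\}\}\big)^2=\frac1{(\Gamma^{-1})_{ii}}\le24m\Lambda c.$$

Let $V$ be the span of all $m-1$ vectors $v_j$ with $j\ne i$. Replacing $v_i$ by any $v\in K$ cannot increase the Gram determinant, so $\operatorname{dist}(v,V)\le\operatorname{dist}(v_i,V)$. ∎

### A.2 Proof of Lemma 2

We work in the normalized coordinates. Let $g_t=\nabla h(y_t)$ if $\|y_t\|\le2$, and $g_t=y_t/\|y_t\|$ otherwise. Put $\gamma_t=\langle g_t,y_t-u\rangle$. Take $V$ from Lemma 1 at the minimizer $u$, with $c=1$ and $\Lambda=2$. We claim that

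$$\gamma_t\ge\min\{\|y_t-u\|^2,1\},\qquad\|g_t\|\le3\kappa,\qquad\operatorname{dist}(g_t,V)^2\le48m(1+\gamma_t)^2.\tag{2}$$

If $\|y_t\|>2$, these follow from $\|g_t\|=1$ and $\|u\|\le1$. Otherwise the first two follow from strong convexity and smoothness. For the third, minimality of $u$ and convexity give

$$h(y)-h(u)\ge\frac{h(y)-h(u)}{1+\gamma_t}\ge\frac{\langle g_t,y-u\rangle-\gamma_t}{1+\gamma_t},$$

so $g_t/(1+\gamma_t)\in\partial_1h(u)$.

Since $\delta\le2$, each difference query has variance at most $16$. The batch sizes therefore give

$$\mathbb E\|\hat g_t-g_t\|\le2a.\tag{3}$$

**Normalizing constants.** Each $\pi_t$ is log-concave. For fixed $\hat g_t$ and $y\sim\pi_t$, the variable $Y=\langle\hat g_t,y_t-y\rangle$ has mean zero. Let $w$ be its standard deviation, and let $Z_t=\mathbb Ee^{a\min\{Y,1\}}$.

The inequality $e^{a\min\{Y,1\}}\le1+aY+a^2Y^2$ gives $Z_t\le1+a^2w^2$. If $w\ge100$, then (F3) gives $\Pr(Y\le-10)\ge1/e-1/10>1/4$. In that case $Z_t\le\frac34e^a+\frac14e^{-10a}\le1$ for $a\le1/10$. In all cases, $\ln Z_t\le10^4a^2$.

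**Comparison law.** Let $Q$ be the Gaussian with mean $u$ and standard deviations $\rho/\kappa$ along $V$ and $\rho$ along $V^\perp$. Then

$$\mathrm{KL}(Q\|\pi_1)\le\frac1{2\rho^2}+m\ln\kappa\le\frac{33m\ln3\kappa}{a^2}\le33a^2T.$$

Expanding $\mathrm{KL}(Q\|\pi_{T+1})\ge0$ shows that, in every run,

$$\frac1T\sum_t\mathbb E_{y\sim Q}\min\{\langle\hat g_t,y_t-y\rangle,1\}\le(33+10^4)a.\tag{4}$$

Replacing $\hat g_t$ by $g_t$ changes the $t$-th term by at most $4\|\hat g_t-g_t\|$. Indeed, they differ only when $\|y_t-u\|\le3$, and $Q$ has covariance at most $I$.

Under $Q$ we have $\langle g_t,y_t-y\rangle=\gamma_t+W$, with $W$ a centered Gaussian. By (2), its standard deviation $w_t$ satisfies $w_t\le3\kappa$ and

$$w_t^2\le\rho^2\big(48m(1+\gamma_t)^2+9\big)\le\beta^2(1+\gamma_t)^2.$$

We use the inequality

$$\min\{\gamma_t+W,1\}\ge\min\{\gamma_t,1\}-\big(|W|-(\gamma_t-1)_+\big)_+.$$

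If $\gamma_t\le3$, the subtracted term has mean at most $w_t\le4a$. If $\gamma_t>3$, then $\gamma_t-1\ge w_t/(2\beta)$, so its mean is at most

$$w_te^{-1/(8\beta^2)}\le(3\kappa)^{1-1/(8a^2)}\le a.$$

Together with (2)–(4), this gives $\frac1T\sum_t\mathbb E\min\{\|y_t-u\|^2,1\}\le Ca$. Choose $a$ with $Ca\le1/144$ and apply Markov's inequality. ∎

### A.3 Proof of Lemma 3

**Mean-square solutions.** Consider a subproblem with $\Lambda\le2\nu$, and perform halvings until the radius is at most a given $r_1\le r$. Every center is within $2r$ of the initial center, and hence within $3r$ of $u$. Make the total failure probability at most $(r_1/3r)^2$. The result $y$ satisfies

$$\mathbb E\|y-u\|^2\le2r_1^2,\quad\text{at cost }\tilde O\big(m+s^2/(\nu r_1)^2\big),\tag{5}$$

provided $r/r_1$ is polynomial in $L/\mu$, as it is below.

**Envelope gradients.** Now take a general subproblem. Let $M=h_\Lambda$, and let $\mathcal X$ be the ball of radius $r$ about $y_0$. The function $M$ is convex and $\Lambda$-smooth, with minimizer $u$. Taking envelopes in $h\ge h(u)+\frac\nu2\|\cdot-u\|^2$ gives

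$$M(y)-M(u)\ge\tfrac\nu4\|y-u\|^2.\tag{6}$$

Set

$$K=\left\lceil\sqrt{\Lambda/(a\nu)}\right\rceil,\qquad J=\lceil2\log_2K\rceil,\qquad v=\frac{a\nu\Lambda r^2}{KJ}.$$

Fix $y\in\mathcal X$. The function $h+\frac\Lambda2\|\cdot-y\|^2$ is $\Lambda$-strongly convex and has at most $k$ Hessian eigenvalues above $2\Lambda$. Its minimizer is within $\|\nabla M(y)\|/\Lambda\le2r$ of $y$. We can therefore apply (5) with center $y$ and radius $2r$. All point queries are made at centers, and these lie within $5r$ of $y_0$.

For $0\le j\le J$, this yields estimates $X_j$ with $\mathbb E\|X_j-\nabla M(y)\|^2\le2^{-j}v$, at cost $\tilde O(m+2^js^2/v)$. Draw independent $B_j\sim\mathrm{Bernoulli}(2^{-j})$ and put

$$X(y)=X_0+\sum_{j=1}^J2^jB_j(X_j-X_{j-1}),$$

computing only the estimates that occur. The expected cost is $\tilde O(m+s^2/v)$. Conditionally on all the $X_j$, the mean of $X(y)$ is $X_J$. Also $\mathbb E\|X_j-X_{j-1}\|^2\le6\cdot2^{-j}v$. Hence

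$$\|\mathbb EX(y)-\nabla M(y)\|\le\sqrt v/K\le a\nu r,\qquad\mathbb E\|X(y)-\nabla M(y)\|^2\le7Jv.\tag{7}$$

**Accelerated steps.** Let $w_0=\bar w_0=y_0$, $c_t=2/(t+1)$ and $A_t=t(t+1)/2$. For $t=1,\dots,K$, set

$$y_t=(1-c_t)\bar w_{t-1}+c_tw_{t-1},\qquad w_t=\Pi_{\mathcal X}\Big(w_{t-1}-\frac t{4\Lambda}X(y_t)\Big),\qquad\bar w_t=(1-c_t)\bar w_{t-1}+c_tw_t.$$

Write $D_t=M(\bar w_t)-M(u)$, $d_t=w_t-w_{t-1}$ and $e_t=\nabla M(y_t)-X(y_t)$. Smoothness and convexity give

$$A_tD_t\le A_{t-1}D_{t-1}+t\langle\nabla M(y_t),w_t-u\rangle+\Lambda\|d_t\|^2.$$

The projection inequality and Young's inequality give

$$t\langle X(y_t),w_t-u\rangle\le2\Lambda\big(\|w_{t-1}-u\|^2-\|w_t-u\|^2-\|d_t\|^2\big),$$

$$t\langle e_t,w_t-u\rangle\le t\langle e_t,w_{t-1}-u\rangle+\Lambda\|d_t\|^2+\frac{t^2\|e_t\|^2}{4\Lambda}.$$

Add these three inequalities, sum over $t$, and apply (7) conditionally on the past. Since $\|w_{t-1}-u\|\le2r$,

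$$\mathbb ED_K\le\frac{4\Lambda r^2}{K^2}+2a\nu r^2+\frac{7KJv}{2\Lambda}\le10a\nu r^2.$$

By (6), $\Pr(\|\bar w_K-u\|>r/6)\le1440a\le1/8$. The expected cost is

$$\tilde O\big(K(m+s^2/v)\big)=\tilde O\big(m\sqrt{\Lambda/\nu}+s^2/(\nu r)^2\big).$$

Stop the run if its cost would exceed eight times this bound. This adds at most $1/8$ to the failure probability. ∎

### A.4 Proof of Theorem 4

It suffices to prove the bound with $(k+1)^2\lambda$ in place of $L_k$, because the parameters $k=0$, $\lambda=L$ are also valid. Set

$$H=\lceil\log_2(2L/\mu)\rceil,\qquad\alpha=\frac{\sqrt\epsilon}{25H},\qquad\eta=2\mu,\qquad J=\left\lceil\frac{\mu\Delta}{\alpha^2}\right\rceil,\qquad b=\min\left\{\frac{\sigma^2}{\alpha^2},\frac{\sigma\delta}{\alpha\mu}\right\}.$$

We first assume that all halvings and mean estimates succeed.

**Tracking the gradient.** The first stage visits $\theta_0,\theta_1,\dots$, taking at most $J$ steps of length $\alpha/\eta$. Let $v_0$ estimate $\nabla f(\theta_0)$. For $j\ge1$, let $2^i$ be the largest power of two dividing $j$, and let $v_j$ be $v_{j-2^i}$ plus an estimate of $\nabla f(\theta_j)-\nabla f(\theta_{j-2^i})$.

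Compute every estimate by (F2), to accuracy $\alpha/(4+2\log_2J)$. Each $v_j$ is a sum of at most $2+\log_2J$ estimates, so

$$\|v_j-\nabla f(\theta_j)\|\le\alpha/2.\tag{8}$$

There are at most $J2^{-i}$ differences at level $i$, and each costs $\tilde O(1+\min\{\sigma^2/\alpha^2,4^i\delta^2/\mu^2\})$. Since $2^{-i}\min\{A^2,4^iB^2\}\le\min\{A^2,AB\}$ for $A,B\ge0$, tracking costs $\tilde O(\sigma^2/\alpha^2+J(1+b))$ in total.

**First stage.** At $\theta_j$, consider

$$h_j(y)=f(y)+\langle v_j-\nabla f(\theta_j),y\rangle+\tfrac\eta2\|y-\theta_j\|^2.$$

This defines a subproblem with $\nu=\mu$, $\Lambda=3\lambda$ and $\kappa=3L/\mu$. Difference queries come from Assumption 3. As the point query we use

$$v_j+G(y,x)-G(\theta_j,x)+\eta(y-\theta_j),$$

whose variance is at most $\min\{4\sigma^2,\delta^2\|y-\theta_j\|^2\}$. By (8) and strong convexity, the minimizer of $h_j$ is within $\alpha/\eta$ of $y_\eta(\theta_j)$.

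Since $\nabla h_j(\theta_j)=v_j$, we may start with center $y=\theta_j$ and radius $r=\|v_j\|/\mu$. Perform halvings, using Lemma 3, as long as

$$r>\alpha/\eta\quad\text{and}\quad\|y-\theta_j\|<10r.$$

In each halving we may take $s^2=\min\{4\sigma^2,225\delta^2r^2\}$. Then $s^2/(\mu r)^2=O(\min\{\sigma^2/\alpha^2,\delta^2/\mu^2\})=O(b)$. There are $\tilde O(1)$ halvings, because $\|v_j\|\le\alpha+\sqrt{2L\Delta}+LJ\alpha/\eta$. The cost at $\theta_j$ is thus $\tilde O(m\sqrt{\lambda/\mu}+b)$.

For the final center $y$, put $g_j=\eta(\theta_j-y)$. The stopping rule gives

$$\|g_j-\nabla f_\eta(\theta_j)\|\le\alpha+\eta r\le2\alpha+\|g_j\|/10.$$

If $\|g_j\|\le5\alpha$, end the stage. In that case $\|\nabla f_\eta(\theta_j)\|\le8\alpha$. Otherwise set $\theta_{j+1}=\theta_j-(\alpha/\eta)g_j/\|g_j\|$. By (F1),

$$f_\eta(\theta_j)-f_\eta(\theta_{j+1})\ge\frac\alpha\eta\big(0.9\|g_j\|-2\alpha\big)-\frac{\alpha^2}{2\eta}\ge\frac{\alpha^2}\mu.$$

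So the stage ends after at most $J$ steps. Call its last point $\vartheta_0$.

**Second stage.** For $i=0,\dots,H-1$, let $\eta_i=2^{i+1}\mu$, and compute $\vartheta_{i+1}$ within $\alpha/\eta_i$ of $y_{\eta_i}(\vartheta_i)$. Put

$$e_i=\|\nabla f_{\eta_i}(\vartheta_i)\|=\|\nabla f(y_{\eta_i}(\vartheta_i))\|.$$

By (F1), $e_{i+1}\le(1-2^{-i-2})^{-1}e_i+2\alpha$. Since $\prod_i(1-2^{-i-2})\ge1/2$, we get $e_i\le2(e_0+2i\alpha)\le16H\alpha$.

We can therefore compute $\vartheta_{i+1}$ by halvings from center $\vartheta_i$ and radius $16H\alpha/\eta_i$. Here $\nu=\eta_i/2$ and $\Lambda=\lambda+\eta_i$, and ordinary point queries have $s=\sigma$. The stage costs $\tilde O(m\sqrt{\lambda/\mu}+\sigma^2/\alpha^2)$. As $\eta_{H-1}\ge L$, the output $\hat\theta=\vartheta_H$ satisfies

$$\|\nabla f(\hat\theta)\|^2\le(e_{H-1}+\alpha)^2\le(17H\alpha)^2<\epsilon/2.$$

**Total cost and failures.** The total cost is $\tilde O\big(J(m\sqrt{\lambda/\mu}+b)+\sigma^2/\alpha^2\big)$, which is the claimed bound.

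Return $\theta_0$ if the above bounds on the number of steps or halvings are exceeded. Since each halving moves the center by at most its radius, the output is always within $J\alpha/\eta+64H\alpha/\eta$ of $\theta_0$. Hence $\|\nabla f(\hat\theta)\|^2/\epsilon$ is always bounded by a polynomial in $L\Delta/\epsilon$.

The number of halvings and mean estimates is also polynomial in $L\Delta/\epsilon$. Give each a sufficiently small inverse polynomial failure probability. Failures then add at most $\epsilon/2$ to the expectation, and only logarithmic factors to the cost. ∎

## B Optimality

### B.1 A Chain with Few Sharp Directions

Fix smooth real functions $\chi,\Theta,\omega$ with the following properties, where $\mathcal B=(-\infty,-2]\cup[2,9]$.

- $\chi=1$ on $(-\infty,8]$, $\chi=0$ on $[9,\infty)$, and $-2\le\chi'\le0$.
- $\Theta(t)=t$ for $t\le7$, $\Theta$ is constant on $[8,\infty)$, and $0\le\Theta'\le1$.
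- $\omega$ is constant on $[-1,1]$ and zero on $[10,\infty)$, with $-3\le\omega'\le0$ everywhere and $\omega'=-3$ on $\mathcal B$.

Take integers $\tau\ge1$, $q\ge3\tau$, $N\ge q$ and $P\ge2+\ln(8N\tau)$. For $y\in\mathbb R^N$ and $1\le i\le N$, put

$$D_i=\frac1q\sum_{j<i}\chi(y_j),\qquad\phi_i=q\big(4-y_i-\Theta(D_i)\big).$$

The functions $\phi_i$ are the *sharp pieces*, and have width $1/2$. The functions $\phi_i\pm qy_i/2-\tau$ and the constant $0$ are the *blunt pieces*, and have width $\tau$.

Write $\varphi_e$ for a general piece and $\tau_e$ for its width. Define $S(y)$ as the unique solution of

$$\sum_ew_e^P=1,\qquad w_e=\Big(1+\frac{\varphi_e(y)-S(y)}{\tau_e}\Big)_+.$$

The implicit function theorem gives $S\in C^2$. Also $\max_e\varphi_e\le S\le\max_e\varphi_e+\tau$. Call a piece *active* if $w_e>0$, and set

$$\Psi(y)=S(y)+\sum_j\omega(y_j).$$

**Lemma 6.**

1. *$\Psi\ge0$, $\Psi(0)\le CN$, and $\|\nabla\Psi\|\le CN$.*
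2. *$-CI\preceq\nabla^2\Psi\preceq CPq^2I$, and at most $8\tau$ eigenvalues exceed $CPq^2/\tau^2$.*
3. *If $|y_j|<1/(8q)$ for all $j\ge i$, then $\Psi(y)=\Psi(y_1,\dots,y_i,0,\dots,0)$.*
4. *If $|y_N|<2$, then $\|\nabla\Psi(y)\|^2\ge q/32$.*
5. *$\langle\nabla\Psi(y),y\rangle\ge-10\sqrt N\|\nabla\Psi(y)\|$ for every $y$.*

*Proof.* Since $\chi\ge0$ has bounded second derivative, $\chi'^2\le C\chi$. Thus $\sum_{j<i}\chi'(y_j)^2\le Cq$ wherever $D_i\le8$. It follows that $\|\nabla\varphi_e\|\le Cq$ and $\|\nabla^2\varphi_e\|\le C$ for all pieces.

Put $Z=\sum_ew_e^{P-1}/\tau_e$, so that $Z\ge1/\tau$. The weights $\pi_e=w_e^{P-1}/(\tau_eZ)$ sum to one. With $d_e=\nabla\varphi_e-\nabla S$, implicit differentiation gives

$$\nabla S=\sum_e\pi_e\nabla\varphi_e,\qquad\nabla^2S=\sum_e\pi_e\nabla^2\varphi_e+\frac{P-1}Z\sum_e\frac{w_e^{P-2}}{\tau_e^2}d_ed_e^T.\tag{9}$$

Claim 1 follows, using $0\le S$ and $S(0)\le4q+\tau$.

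*Claim 2.* Suppose $\phi_i$ is active, so that $S-1/2<\phi_i\le S$. Its two blunt pieces give $S\ge\phi_i+q|y_i|/2-\tau$. Hence $q|y_i|<3\tau\le q$, and $\chi(y_i)=1$. Moreover, $\phi_i>-1/2$ forces $D_i<7$.

Therefore $qD_i=4q-qy_i-\phi_i$ lies in an interval of length $6\tau+1/2$ that does not depend on $i$. For distinct active sharp pieces, these values differ by at least one. So at most $7\tau$ sharp pieces are active.

Splitting according to whether $w_e\ge1/3$, we have

$$\sum_e\frac{w_e^{P-2}}{\tau_e}\le3Z+8N\cdot3^{2-P}\le4Z.$$

The last sum in (9), with its prefactor, is positive semidefinite. Its sharp part has rank at most $7\tau$ and trace at most $CPq^2$. Its blunt part has trace at most $CPq^2/\tau$, and so has at most $\tau$ eigenvalues above $CPq^2/\tau^2$. The other terms of $\nabla^2\Psi$ have norm at most $C$. Weyl's inequality proves the claim.

*Claim 3.* Let $j>i$. If $D_j\le7$, then $\phi_j=\phi_i-q(y_j-y_i)-(j-i)\le S-3/4$. If $D_j>7$, then $\phi_j\le-3q+1/8\le S-3/4$. The two blunt pieces of index $j$ are at most $S-3/4+1/16-\tau$.

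So no piece of index above $i$ is active, either at $y$ or at its truncation. The remaining pieces depend only on $y_1,\dots,y_i$, and $\omega$ is constant on $[-1,1]$.

*Claim 4.* Let $p_j$ be the total weight of the three pieces of index $j$. By (9),

$$\partial_j\Psi\le-\tfrac q2p_j+|\chi'(y_j)|+\omega'(y_j)\le-\tfrac q2p_j-\mathbf 1\{y_j\in\mathcal B\}.\tag{10}$$

If at least $q$ coordinates lie in $\mathcal B$, we are done. Otherwise let $i$ be the first index with $|y_i|<2$. Earlier coordinates lie in $\mathcal B$ or exceed $9$, so $D_i<1$ and $S\ge\phi_i>q$. Every active piece is then positive, and $\sum_jp_j=1$.

If $p_j>0$, then $4-y_j+|y_j|/2-\Theta(D_j)>0$. Fewer than $q$ such indices have $y_j\le-2$. The others have $y_j<8$ and $D_j<7$. Each of them adds one to every later $qD$, so there are at most $7q$ of them. Thus $\sum_jp_j^2\ge1/(8q)$, and (10) proves the claim.

*Claim 5.* All partial derivatives are nonpositive by (10). If $y_j>10$, the pieces of index $j$ are below $-q$ and inactive, and $\chi'(y_j)=\omega'(y_j)=0$. So $\partial_j\Psi=0$ for such $j$. Hence $\langle\nabla\Psi,y\rangle\ge-10\|\nabla\Psi\|_1\ge-10\sqrt N\|\nabla\Psi\|$. ∎

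### B.2 The First Term of Theorem 5

**Embedding.** Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $[0,1]$ and $\psi'=1$ on $[2,\infty)$. Let $U\in\mathbb R^{n\times N}$ have orthonormal columns $u_j$. With $R=C'N$ for a large absolute constant $C'$, set

$$\Psi_U(\theta)=\zeta(\|\theta\|/R)\,\Psi(U^T\theta)+R^2\psi(\|\theta\|/R).$$

Then $\Psi_U\ge0$ and $\Psi_U(0)\le CN$. On $\|\theta\|\le3R$ we have $\Psi(U^T\theta)\le CNR$. So $\nabla^2\Psi_U$ differs from $\zeta U\nabla^2\Psi U^T$ by a matrix of norm at most $C$, and Claim 2 holds for $\Psi_U$.

If $\|\theta\|\ge2R$, then $\|\nabla\Psi_U\|\ge R-CN\ge\sqrt q$. If $\|\theta\|<2R$, then $\nabla\Psi_U=U\nabla\Psi+c\,\theta$ with $c\ge0$, and $c=0$ unless $\|\theta\|\ge R$. For $\|\theta\|\ge R$, Claim 5 gives $\langle U\nabla\Psi,\theta\rangle\ge-\frac12\|\nabla\Psi\|\|\theta\|$. In either case $\|\nabla\Psi_U\|^2\ge\frac34\|\nabla\Psi\|^2$. Consequently

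$$\|\nabla\Psi_U(\theta)\|^2\ge q/64\quad\text{if }\|\theta\|\ge2R\text{ or }|\langle u_N,\theta\rangle|<2.\tag{11}$$

**Hiding the chain.** Draw $U$ uniformly. Consider an algorithm with queries $\theta_1,\dots,\theta_{N-1}$ and output $\theta_N$, and fix its random seed. Simulate it by answering query $t$ as if $\Psi(y)$ were $\Psi(y_1,\dots,y_t,0,\dots,0)$.

In the simulation, $\theta_t$ depends only on $u_1,\dots,u_{t-1}$. Given these columns, each $u_j$ with $j\ge t$ is a uniform unit vector in a subspace of dimension at least $n-N$. If $\|\theta_t\|\le3R$, the conditional mean of $\langle u_j,\theta_t\rangle^2$ is therefore at most $9R^2/(n-N)$.

Take $n\ge N+1152N^2q^2R^2$. With probability at least $1/2$, we have $|\langle u_j,\theta_t\rangle|<1/(8q)$ for all $j\ge t$ and all $t$ with $\|\theta_t\|\le3R$. On this event, Claim 3 shows that the simulated function agrees with $\Psi_U$ near each such query. Beyond radius $3R$ they always agree. So the true and simulated runs coincide, and (11) applies to the output. Averaging over seeds, some fixed $U$ has

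$$\mathbb E\|\nabla\Psi_U(\theta_N)\|^2\ge q/128.$$

**Scaling.** Put $Q=\sqrt{L_k/\mu}\ge1$, and choose

$$q=3\lceil Q\rceil,\qquad\tau=\max\{1,\min\{\lfloor k/8\rfloor,\lceil Q\rceil\}\},\qquad P=\left\lceil2+\ln(8q^2\mu\Delta/\epsilon)\right\rceil.$$

Then $q\le6\sqrt{L/\mu}$ and $P=O(\ln(2+L\Delta/\epsilon))$. Either $\tau=\lceil Q\rceil$ or $\tau\ge(k+1)/16$, so $q/\tau\le96\sqrt{\lambda/\mu}$.

At most $k$ eigenvalues of $\nabla^2\Psi_U$ exceed $CPq^2/\tau^2$. For $k\ge8$ this holds because $8\tau\le k$. For $k<8$ it follows from the norm bound, since $\tau=1$.

For a large absolute constant $C_1$, define

$$\mu'=\frac\mu{C_1P},\qquad b=\frac{16}{\mu'}\sqrt{\frac\epsilon q},\qquad f(\theta)=\mu'b^2\Psi_U(\theta/b),\qquad\theta_0=0.$$

This $f$ satisfies all the eigenvalue conditions, and the algorithm's output has $\mathbb E\|\nabla f\|^2\ge2\epsilon$. The initial gap is at most $C_2\epsilon N/(\mu'q)$ for an absolute constant $C_2\ge1$.

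Choose $N=q\lfloor\mu'\Delta/(C_2\epsilon)\rfloor$. The hypothesis of Theorem 5 gives $N\ge q$. The choice of $P$ is valid because $N\tau\le q^2\mu\Delta/\epsilon$. Finally, $N=\Omega(\sqrt{\mu L_k}\,\Delta/(P\epsilon))$. The exact oracle satisfies Assumptions 2 and 3, and one sample provides at most two queries. This proves the first term.

### B.3 The Noise Terms of Theorem 5

**Third term.** Take $n=1$, $\theta_0=0$ and $F(\theta,x)=\mu\theta^2/2-x\theta$, with $x\sim\mathcal N(\pm3\sqrt\epsilon,\sigma^2)$. Both signs satisfy Assumptions 1–4, even with $\delta=0$.

With at most $\sigma^2/(36\epsilon)$ samples, the two sample laws have relative entropy at most $1/2$, and so total variation distance at most $1/2$. Under one of them, $\hat\theta$ is zero or has the wrong sign with probability at least $1/4$. Then $\mathbb E|f'(\hat\theta)|^2\ge9\epsilon/4$.

**Second term.** We use the randomized construction of Arjevani et al. (2023, Section 4) in the following form. There is an absolute constant $C$ such that, for every integer $T\ge C$ and $p\in(0,1]$, there is a distribution over smooth functions $\hat F$ and unbiased gradient estimators $\hat G$ with

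$$\hat F(0)-\inf\hat F\le CT,\qquad\|\nabla^2\hat F\|\le C,\qquad\mathbb E\|\hat G-\nabla\hat F\|^2\le C/p,$$

$$\mathbb E\|\hat G(y,x)-\hat G(y',x)\|^2\le(C/p)\|y-y'\|^2.$$

Any randomized algorithm using at most $T/(Cp)$ two-point samples outputs a point with $\|\nabla\hat F\|\ge1/2$ with probability at least $1/2$.

If $\delta=0$ or $\sigma^2<16C\epsilon$, the second term of (1) is at most a constant times the first. Otherwise set

$$p=\frac{16C\epsilon}{\sigma^2},\qquad L'=\min\Big\{\frac\mu C,\frac{4\delta\sqrt\epsilon}\sigma\Big\},\qquad b=\frac{4\sqrt\epsilon}{L'},\qquad T=\Big\lfloor\frac{L'\Delta}{16C\epsilon}\Big\rfloor.$$

The second term has order $L'\Delta\sigma^2/\epsilon^2$. If $T<C$, it is at most a constant times the third term.

If $T\ge C$, take $f(\theta)=L'b^2\hat F(\theta/b)$ and $G(\theta,x)=L'b\,\hat G(\theta/b,x)$. These satisfy Assumptions 1–4, with $\|\nabla^2f\|\le\mu$. After at most $T/(Cp)=\Omega(L'\Delta\sigma^2/\epsilon^2)$ samples, some instance still has $\mathbb E\|\nabla f(\hat\theta)\|^2\ge2\epsilon$.

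The largest of the three terms of (1) is at least $N^*/3$, which completes the proof of Theorem 5. ∎
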